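# The Price of Competing with Log-Linear Policies in Finite-Horizon KL Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Markov decision problems with a Kullback–Leibler control cost and ask how many queries are needed to compete with the greedy policies of a $d$-dimensional log-linear class of value functions. The horizon is $n$, state costs lie in $[0,1]$, and the exponentiated value functions lie in $[g,1]$. Each competitor is charged its cost plus $\Lambda$ times its Bellman error along its own trajectories.

For $\Lambda\le1$, fixed $d\ge3$, $g\le 1/5$, and $n$ at least a large multiple of $\log(1/g)$, we prove a lower bound of order $n^{(d+1)/2}g^{-(d-2)/2}$ and match it up to a factor $\log n$. Thus three features can force exponentially many queries. For $\mathrm{poly}(d,n)\le\Lambda\le1/g$, with $d$ and $n$ at least large multiples of $\log(1/g)$, the complexity is $1/(\Lambda g)$ up to factors polynomial in $d$ and $n$. In this regime the constant $1/g$ in the bound of Abbasi-Yadkori, Bartlett, Chen and Malek marks the threshold for polynomial query complexity. Our upper bounds count only queries and use policies outside the class.

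## 1. Introduction

This paper is about the limits of planning with features in total cost Markov decision problems (MDPs). The finite state space has layers $\mathcal X_1=\{x_1\},\mathcal X_2,\dots,\mathcal X_n,\mathcal X_{n+1}=\{z\}$. Passive dynamics $P_0$ lead from each layer to the next. As in Todorov (2006), a controller at $x\neq z$ chooses the law $P(x,\cdot)$ of the next state and pays
$$q(x)+\mathrm{KL}\big(P(x,\cdot)\,\|\,P_0(x,\cdot)\big),\qquad q(x)\in[0,1].$$
Write $J(P)$ for the expected total cost from $x_1$.

Let $\Psi$ be a feature matrix with $d$ columns, let $\mathcal W\subset\mathbb R^d$ be compact and convex, and put $f_x(w)=\Psi(x,:)w$. We assume throughout that
$$g\le f_x(w)\le1,\qquad f_z(w)=1\qquad\text{for all }x\text{ and all }w\in\mathcal W. \tag{1}$$
The log-linear value function $x\mapsto-\log f_x(w)$ then lies in $[0,\log(1/g)]$ and vanishes at the goal. Its greedy policy and its Bellman error are
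$$P_w(x,x')=\frac{P_0(x,x')f_{x'}(w)}{\sum_yP_0(x,y)f_y(w)},\qquad \delta_w(x)=q(x)+\log\frac{f_x(w)}{\sum_yP_0(x,y)f_y(w)}.$$
Let $B(w)=\mathbb E_{P_w}\sum_{t\le n}|\delta_w(x_t)|$ be the on-policy Bellman error.

Abbasi-Yadkori et al. (2015) introduced the problem of nearly minimizing $J(P_w)$ at a cost polynomial in $d$ and independent of the number of states. Their method takes a distribution $v$ over trajectories and a constant $H\ge e/g$, and solves a convex program to accuracy $\epsilon$. Under (1), their Theorem 1 gives, for every $w\in\mathcal W$,
$$J(P_{\widehat w})\le J(P_w)+B(w)+H\,\mathbb E_v\sum_t|\delta_w(x_t)|+\|P_{\widehat w}-v\|_1\max_T\sum_{x\in T}|\delta_{\widehat w}(x)|+\epsilon. \tag{2}$$

This bound has two drawbacks. The terms containing $v$ can be large even when $P_w$ is excellent, and $H$ is exponential in the range of the value functions. One would like to replace (2) by
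$$J(\pi)\le\min_{w\in\mathcal W}\{J(P_w)+\Lambda B(w)\}+1, \tag{3}$$
where $\pi$ is the planner's policy and $\Lambda$ is as small as possible. The case $\Lambda=0$ is the original problem. The case $\Lambda=1$ is (2) with the terms containing $v$ erased.

We bound the number of queries needed for (3) from both sides.

- **Small penalties (Theorem 1).** Let $\Lambda\le1$, $d\ge3$, $g\le1/5$ and $n\ge\mathrm{poly}(d)\log(1/g)$. The complexity is $n^{(d+1)/2}g^{-(d-2)/2}$, up to factors $d^{O(d)}$ and $\log n$.
- **Large penalties (Theorem 2).** Let $n$ be at least a large multiple of $\log(1/g)$, and let $\mathrm{poly}(d,n)\le\Lambda\le1/g$. If $d\ge3\log(1/g)$, the complexity is $1/(\Lambda g)$ up to polynomial factors. For every $d\ge3$, we find its logarithm up to a factor $O(\log d)$ and an additive $O(\log dn)$.

So the terms containing $v$ cannot simply be erased from (2). They can be traded for the coefficient $1/g$ on $B(w)$, and in general that coefficient can be lowered only by polynomial factors.

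### 1.1. Related Work

Dependence on a sampling distribution is familiar from approximate linear programming (de Farias & Van Roy, 2003). For linear value functions, Du et al. (2020) and Weisz et al. (2021) prove exponential query lower bounds. Lattimore et al. (2020) describe the trade-off between queries and the amplification of a uniform approximation error. Those constructions need a growing dimension. Ours concern on-policy error and apply from $d=3$.

The closest work to Theorem 1 is that of Jia et al. (2023). They show that the cost of competing with a class of deterministic policies is governed by its spanning capacity; see also Krishnamurthy et al. (2025). We use the same principle of hiding a reward where only one policy goes. Our policies are stochastic with bounded odds, so the main task is to find how many of them an MDP can separate.

Rohatgi et al. (2025), Golowich et al. (2026) and Zhu & Lu (2026) study sampling from the optimal KL policy given one approximate value function. Their guarantees compare that function with the optimal one, or bound its Bellman error uniformly. Zhu & Lu also prove a lower bound exponential in the horizon times the uniform Bellman error. In (3) the competitor is unknown, and its error is measured only on its own trajectories.

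The exponent $(d-2)/2$ corresponds to the maximal volume growth of Hilbert geometries (Tholozan, 2017; Vernicos & Walsh, 2018). The factor $\sqrt n$ per parameter is classical in universal prediction (Clarke & Barron, 1990). We also borrow:

- local averaging of a prior (Kakade & Ng, 2004);
- noisy search with backtracking (Feige et al., 1994);
- the variational bound for resampling (Domke & Sheldon, 2018; Naesseth et al., 2018);
- barycentric spanners (Awerbuch & Kleinberg, 2008) and sensitivity sampling (Langberg & Schulman, 2010);
- volumetric elimination by Bellman errors (Jiang et al., 2017).

### 1.2. Notation

Logarithms are natural and $R=\log(1/g)$. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive universal constants, which may change between occurrences. We identify a policy with its law on trajectories. For a finite measure $\xi$, its total mass is $|\xi|$ and the integral of $h$ is $\xi[h]$. The unit mass at $T$ is $\mathbf 1_T$. For a prefix $y$ of a trajectory, $f_y$ is the feature function of its last state.

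## 2. Planning with a Small Penalty

We first define the query model, then describe a planner, and then show that no planner does much better.

### 2.1. Recasting as a Sampling Problem

For a prefix $x_{1:t}$, define
$$\gamma(x_{1:t})=\prod_{s<t}P_0(x_s,x_{s+1})e^{-q(x_s)}.$$
Any law $\pi$ on trajectories defines a history-dependent policy. By the chain rule, its total cost is
$$J(\pi)=\sum_T\pi(T)\log\frac{\pi(T)}{\gamma(T)}.$$
For greedy policies, telescoping gives
$$P_w(x_{1:t})=\gamma(x_{1:t})\,\frac{f_{x_t}(w)}{f_{x_1}(w)}\exp\Big(\sum_{s<t}\delta_w(x_s)\Big). \tag{4}$$
In particular,
$$-\log f_{x_1}(w)\le J(P_w)+B(w). \tag{5}$$

A *planner* knows $d,n,g,\Lambda,\mathcal W$ and the layers. It may query any state $x$, and receives $q(x)$, the row $P_0(x,:)$, and the feature vectors of $x$ and its successors. One query therefore supplies every entry at $x$ that is available in the model of Abbasi-Yadkori et al. (2015).

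The planner outputs a random trajectory, and $\pi$ is the law of that trajectory. A method that returns $\widehat w$ becomes a planner by running $P_{\widehat w}$ once. This adds $n$ queries, and by convexity of $J$ it does not increase the expected cost.

Let $N=N(d,n,g,\Lambda)$ be the infimum of the worst-case expected number of queries, over planners that satisfy (3) on every instance obeying (1).

### 2.2. A Mixture Algorithm

The planner in Figure 1 draws trajectories from a mixture $\mu=\int P_w\,p(dw)$ and selects one by importance resampling. The prior $p$ depends only on $\mathcal W$ and $g$. It is the normalized Hessian volume of a self-concordant barrier for a slight enlargement of $\mathcal W$ (Lemma 6).

> **Input:** a trajectory law $\mu$ and a sample size $M$.
>
> 1. Draw $T_1,\dots,T_M\sim\mu$ independently, and set $\xi=\frac1M\sum_i\frac{\gamma(T_i)}{\mu(T_i)}\mathbf 1_{T_i}$.
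> 2. Draw $T_0\sim P_0$, and set $\xi^*=0.9\,\xi+0.1\frac{\gamma(T_0)}{P_0(T_0)}\mathbf 1_{T_0}$.
> 3. Return a trajectory drawn from $\xi^*/|\xi^*|$.

*Figure 1.* Planning by importance resampling.

### 2.3. Analysis

**Theorem 1.** *Let $d\ge3$, $g\le1/5$, $n\ge d^C\log(1/g)$ and $0\le\Lambda\le1$. Then*
$$d^{-Cd}\,n^{(d+1)/2}g^{-(d-2)/2}\ \le\ N\ \le\ d^{Cd}\,n^{(d+1)/2}g^{-(d-2)/2}\log n .$$
*The lower bound holds even if every state has at most two successors and the additive $1$ in (3) is replaced by $n/10$.*

The proof is given in Appendix B. For the lower bound we build an MDP that estimates the parameter of whichever greedy policy is running in it. The parameters lie near a paraboloid of dimension $d-2$. A noisy search locates the parameter along the paraboloid to within about $\sqrt g$. Repeated tests then gain a factor $\sqrt n$ in each of $d-1$ directions.

This sends about $n^{(d-1)/2}g^{-(d-2)/2}$ policies into different corridors. Only one corridor is cheap, and following a corridor takes order $n$ queries. For the upper bound we show that $\mu$ dominates every $P_w$ up to the same factor.

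Taking $d=3$ and $g=e^{-cn}$ gives a lower bound of $2^{\Omega(n)}$, although the value functions have a smaller range than the total cost. Taking $g=1/5$ and $n$ a large polynomial in $d$ gives $d^{\Omega(d)}$.

## 3. Planning with a Large Penalty

The competitors used for Theorem 1 may have Bellman error linear in $n$. When $\Lambda$ is large, only competitors with very small Bellman error matter. The next theorem measures how much this helps.

**Theorem 2.** *Let $d\ge3$, $n\ge C\log(1/g)$ and $(dn)^C\le\Lambda\le1/g$. Put $\theta=\log(1/g)/\log\Lambda$. Then*
$$c\,\min\Big\{\frac1{n^3\Lambda g},\ e^{d\theta}\Big\}^{c}-1\ \le\ N\ \le\ \min\Big\{\frac{Cdn^4}{\Lambda g},\ d^{Cd\theta}\,n\log n\Big\}. \tag{6}$$
*If also $d\ge3\log(1/g)$, then*
$$N\ge\frac{c}{n^3\Lambda g}-1. \tag{7}$$
*The lower bounds hold even if every state has at most two successors and the additive $1$ in (3) is replaced by $n/10$.*

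Appendix C contains the proof and the two planners. The lower bounds use a tree that reads off the digits of the parameter while incurring almost no Bellman error on the correct branch.

The first planner is a particle filter. Under $\gamma$, prefixes with large Bellman error gain at most a factor of order $1/g$ in relative weight, and this controls the variance. The second planner follows one greedy policy until its Bellman error becomes noticeable. It then discards most of the volume of the remaining parameters.

Two cases illustrate the theorem as $g\to0$.

- Let $d$ and $n$ be large constant multiples of $\log(1/g)$. Then $\Lambda=1/g$ is attainable with $O(dn^4)$ queries, while $\Lambda=g^{-0.99}$ requires $2^{\Omega(d)}$.
- Let $d\ge3$ be fixed, $g=e^{-cn}$, and $\Lambda$ a large fixed power of $n$. Then $N=\exp(\Theta(n/\log n))$.

We do not know whether the factor $\log d$ between the exponents in (6) can be removed. The range $1<\Lambda<(dn)^C$ is covered only through the monotonicity of $N$ in $\Lambda$.

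## 4. Application to Sequential Prediction

The minimax log-loss regret of predicting a trajectory against the class $\{P_w\}$ is $\log\sum_T\max_wP_w(T)$ (Shtarkov, 1987).

**Corollary 3.** *For $d,n,g$ as in Theorem 1, the supremum of this regret over instances obeying (1) is*
$$\frac{d-1}2\log n+\frac{d-2}2\log\frac1g\pm O(d\log d).$$

*Proof.* Lemma 6 bounds the sum by $S$. Lemma 7 gives $K$ disjoint events, each with probability at least $0.98$ under some $P_w$. After extending that tree to horizon $n$, the sum is at least $0.98K$. ∎

A formula of similar shape is known for logistic-type models with random features (arXiv:2612.12938). There the second term is logarithmic in the range of the log-odds. Here it is linear in that range.

## A. The Cost of Resampling

The first lemma is the variational bound for resampling, with a proof for completeness.

**Lemma 4.** *Let $\xi$ be a random nonzero measure on trajectories with $\mathbb E\xi=\gamma$. Steps 2 and 3 of Figure 1 produce a law $\pi$ with*
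$$J(\pi)\le-\mathbb E\log|\xi^*|\le\mathbb E\min\{0.11-\log|\xi|,\ n+3\}.$$

*Proof.* We have $\pi(T)=\mathbb E[\xi^*(T)/|\xi^*|]$ and $\gamma(T)=\mathbb E\xi^*(T)$. Apply Jensen's inequality to the jointly convex function $a\log(a/b)$ and sum over $T$. This gives the first inequality. The second follows from $|\xi^*|\ge\max\{0.9|\xi|,\,0.1e^{-n}\}$. ∎

**Lemma 5.** *Let $\mu$ have the same support as $P_0$, and let $S\ge1$, $n\ge2$. With $M=\lceil CS\log n\rceil$, Figure 1 satisfies $J(\pi)\le J(\nu)+1/2$ for every law $\nu\le S\mu$.*

*Proof.* Put $\ell_i=\nu(T_i)/\mu(T_i)$. For the analysis only, mark each index $i\ge1$ independently with probability $\ell_i/S$, and choose a marked index uniformly. Given the trajectories, let $a_i$ be the probability that $i$ is chosen and $a_0$ the probability that nothing is marked. Then $\mathbb Ea_0\le e^{-M/S}$ and
$$a_i=\frac{\ell_iY_i}M,\qquad Y_i=\frac MS\,\mathbb E\Big[\frac1{1+A_i}\,\Big|\,T_1,\dots,T_M\Big],$$
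where $A_i\sim\mathrm{Bin}(M-1,1/S)$ counts the other marked indices. The variable $Y_i$ is independent of $T_i$, and $\mathbb EY_i=1-\mathbb Ea_0$.

The binomial theorem gives $\mathbb E[1/((A_i+1)\cdots(A_i+k))]\le(S/M)^k$. Also, for $a\geq 0$,
$$\frac1{(a+1)^2}\le\frac1{(a+1)(a+2)}+\frac3{(a+1)(a+2)(a+3)}.$$
By Jensen's inequality $\mathbb EY_i^2\le1+3S/M$. Hence
$$\mathbb E[Y_i\log Y_i]\le\mathbb E[Y_i^2-Y_i]\le3S/M+\mathbb Ea_0.$$

Let $b_0,\dots,b_M$ be the weights given to $T_0,\dots,T_M$ in $\xi^*$. The log-sum inequality gives $-\log|\xi^*|\le\sum_{i\ge0}a_i\log(a_i/b_i)$. Here $b_0\ge e^{-n-3}$, and $a_i/b_i=Y_i\nu(T_i)/(0.9\gamma(T_i))$ for $i\ge1$. Taking expectations and using Lemma 4,
$$J(\pi)\le0.11+\mathbb E[Y_1]\,J(\nu)+3S/M+(n+4)e^{-M/S}.$$
Since $J(\nu)\ge0$ and $\mathbb EY_1\le1$, the claim follows. ∎

## B. Proofs of Section 2

We use the following results of Nesterov & Nemirovskii (1994, Chapter 2). Every convex body $\Omega\subset\mathbb R^m$ has a self-concordant barrier $\phi$ with parameter at most $Cm$. Its Hessian is positive definite. With $\|h\|_w^2=h^\top\nabla^2\phi(w)h$, every interior point $w$ satisfies:

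1. $w+h\in\Omega$ whenever $\|h\|_w\le1$;
2. $\nabla^2\phi(w+h)\succeq\frac14\nabla^2\phi(w)$ whenever $\|h\|_w\le\frac12$;
3. $\langle\nabla\phi(w),w'-w\rangle\le Cm$ for all $w'\in\Omega$.

**Lemma 6.** *Let $d\ge3$. There is a prior $p$, depending only on $\mathcal W$ and $g$, such that $\mu=\int P_w\,p(dw)$ has the same support as $P_0$ and*
$$P_w\le S\mu\quad\text{for all }w\in\mathcal W,\qquad S=d^{Cd}n^{(d-1)/2}g^{-(d-2)/2}.$$

*Proof.* Because $f_z=1$ on $\mathcal W$, its affine hull has dimension $m\le d-1$. The case $m=0$ is trivial. By John's theorem, we can choose coordinates on this hull in which $\mathcal W$ contains the unit ball and lies in the concentric ball of radius $m$. Each $f_x$ is affine in these coordinates.

Put $\Omega=(1+g)\mathcal W$. For $w\in\mathcal W$,
$$f_x((1+g)w)=(1+g)f_x(w)-gf_x(0)\ge g^2.$$
So $P_w$ is defined throughout $\Omega$ and has the same support as $P_0$. Let $p$ have density $\sqrt{\det\nabla^2\phi}/I$ on $(1-g/4)\Omega$, where $I$ normalizes. Let $\omega$ be the volume of the unit ball.

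*The normalizer.* Let $w\in(1-\varepsilon)\Omega$ and $b=\max_{w'\in\Omega}\langle\nabla\phi(w),w'\rangle$. Property 3 gives $b\le Cm+(1-\varepsilon)b$. Hence $|\nabla\phi(w)|\le b\le Cm/\varepsilon$.

The shell $A_\varepsilon=(1-\varepsilon)\Omega\setminus(1-2\varepsilon)\Omega$ has volume at most $2m\varepsilon(2m)^m\omega$. Since $\nabla\phi$ is injective, Cauchy–Schwarz and a change of variables give
$$\int_{A_\varepsilon}\sqrt{\det\nabla^2\phi}\le\sqrt{\mathrm{vol}(A_\varepsilon)\,\mathrm{vol}(\nabla\phi(A_\varepsilon))}\le\omega\,d^{Cd}\varepsilon^{-(d-2)/2}.$$
Summing over those $\varepsilon\in\{\frac12,\frac14,\dots\}$ that exceed $g/8$ yields $I\le\omega\,d^{Cd}g^{-(d-2)/2}$.

*Local averaging.* Fix $w\in\mathcal W$. Let $h$ be uniform on $\{\|h\|_w\le\eta\}$, where $\eta=1/(2\sqrt n)$. We have $w\in(1-g/2)\Omega$ and $w+2h\in\Omega$, so $w+h\in(1-g/4)\Omega$. By property 2, the density of $p$ is at least $\omega(\eta/2)^m/I$ times the density of $w+h$.

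If $f$ is affine and positive on $\Omega$, then $f(w+h)/f(w)-1$ has mean zero. By property 1 its absolute value is at most $\eta$. Therefore
$$-\eta^2\le\mathbb E\log\frac{f(w+h)}{f(w)}\le0.$$
The ratio $P_w(T)/P_0(T)$ has $n$ such functions in its numerator and $n$ in its denominator. Jensen's inequality now gives $\mathbb EP_{w+h}(T)\ge e^{-1/4}P_w(T)$. Thus $\mu(T)\ge e^{-1/4}\omega(\eta/2)^mP_w(T)/I$. ∎

The next lemma builds the tree that identifies a policy.

**Lemma 7.** *Let $d,n,g$ be as in Theorem 1. There exist a set $\mathcal W\subset\{1\}\times\mathbb R^{d-1}$, points $w_1,\dots,w_K\in\mathcal W$, and a complete binary tree of depth $\ell\le n/100$. The tree has uniform passive dynamics, zero state costs, features with values in $[g,1]$, and leaves labeled by $\{1,\dots,K\}$. Moreover:*

1. *$K\ge\max\{160,\ d^{-Cd}n^{(d-1)/2}g^{-(d-2)/2}\}$;*
2. *$P_{w_i}$ reaches a leaf labeled $i$ with probability at least $0.98$;*
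3. *$|\delta_{w_i}(x)|\le3$ at every internal node $x$.*

*Proof.* Let $k=d-2$, and let $\sigma\le1$ be the smallest power of $1/2$ with $\sigma^2\ge5g$. Then $\sigma^2<20g$. Let $\mathcal W$ be the convex hull of the points
$$w=(1,\,u,\,|u|^2+s),\qquad u\in[0,1]^k,\quad s\in[\sigma^2,2\sigma^2].$$
It suffices to check feature bounds at these points. The following functions are linear in $w$:
$$G_{a,\rho}=|u-a|^2+s+12k\rho^2,\qquad F_{a,\rho}=G_{a,\rho}/\rho.$$

*Positions and moves.* A position is a pair $(a,\rho)$ with $a\in[0,1]^k$ and $\rho\in\{\sigma,2\sigma,4\sigma,\dots,1\}$. At a position, $12k\sigma^2\le G\le15k$. A move halves $\rho$, doubles $\rho$, or shifts $a$ by $\pm\rho e_i$. It is legal if it leads to a position.

Put $y=(|u-a|^2+s)/(12k\rho^2)$, so that $F=12k\rho(1+y)$. The three kinds of move multiply $F$ by
$$\frac{2y+1/2}{y+1},\qquad\frac{y/2+2}{y+1}=\frac12+\frac{18k\rho^2}G,\qquad1+\frac{\rho^2\mp2\rho(u_i-a_i)}G. \tag{8}$$
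All three ratios lie in $[1/2,2]$. For the last, use $2\rho|u-a|\le|u-a|^2/2+2\rho^2$.

If $F>15k\sigma$, some legal move has ratio at most $1-1/(60k)$:

- If $y\le1/4$, then $\rho>\sigma$, and halving has ratio at most $4/5$.
- If $y\ge4$, then $\rho<1$, and doubling has ratio at most $4/5$.
- Otherwise $|u-a|^2>k\rho^2$, so $|u_i-a_i|>\rho$ for some $i$. Shifting toward $u_i$ is legal and decreases $G\le60k\rho^2$ by at least $\rho^2$.

*Tests.* A test of a move $(a,\rho)\to(a',\rho')$, legal or not, is a node whose children have feature functions
$$\frac{\rho F_{a,\rho}}{30k}\qquad\text{and}\qquad\frac{\rho F_{a',\rho'}}{30k}.$$
Both lie in $[\sigma^2/5,1]\subset[g,1]$. Under $P_w$, the odds of the second child equal the ratio in (8).

Our tree is the decision tree of the testing procedure below. It starts at the position $(0,1)$, and the root has feature $G_{0,1}/(30k)$. Each feature is within a factor $2$ of $G/(30k)$ at the position where it was assigned, and a move changes $G$ by a factor at most $4$. So $|\delta_w|\le\log16<3$ at internal nodes.

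*Coarse search.* In each round, test every move $d^C$ times. By Chebyshev's inequality, this estimates all ratios to within $1/(240k)$, except with probability $1/(480k)$. Then perform the legal move with the smallest estimated ratio, counting "stay" as a move of ratio $1$. Whether or not $F>15k\sigma$, the next value $F'$ satisfies
$$\mathbb E[F'\mid\text{past}]\le\Big(1-\frac1{240k}\Big)F+30k\sigma.$$
Initially $F\le15k$. After $\lceil240k\log(1/\sigma)\rceil$ rounds, $\mathbb EF\le Ck^2\sigma$. By Markov's inequality, with probability at least $0.99$ the final position satisfies
$$\rho\le Ck\sigma,\qquad G/\rho^2\le Ck^2,\qquad|u-a|/\rho\le Ck. \tag{9}$$
This stage uses $\mathrm{poly}(d)R$ tests, which is at most $n/200$ by the assumption on $n$.

*Refinement.* At the final position, test the doubling move and the $k$ positive shifts $\lfloor n/(200d)\rfloor$ times each. With probability at least $0.99$, all their ratios are estimated to within $\mathrm{poly}(d)/\sqrt n$.

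By (8), these ratios determine in turn $G/\rho^2$, the vector $(u-a)/\rho$, and
$$s/\rho^2=G/\rho^2-12k-|u-a|^2/\rho^2.$$
On the event (9), and for $n\ge d^C$, each step enlarges the error by at most a polynomial in $d$. Hence, with probability at least $0.98$, every $u_i$ is estimated to within $h\sigma/3$ and $s$ to within $h\sigma^2/3$. Here $h=d^{C_1}/\sqrt n$ for a universal constant $C_1$.

Let $w_1,\dots,w_K$ form the grid with spacing $h\sigma$ in each $u_i$ and $h\sigma^2$ in $s$. Label each leaf by rounding its estimate to the grid, arbitrarily if the estimate is undefined. Then $K\ge h^{-(k+1)}\sigma^{-k}$, and the assumption on $n$ ensures $h\le1/160$. ∎

*Proof of Theorem 1.* For the mixture in Lemma 6, drawing $T$ and computing $\mu(T)$ and $\gamma(T)$ takes $n$ queries. Lemma 5 then gives the upper bound.

For the lower bound, follow the tree of Lemma 7 by $L=\lfloor n/4\rfloor$ layers of $K$ states each. A leaf labeled $i$ leads to state $i$ of the first such layer. Each of these $L$ layers leads to the next layer by an independent, uniformly random bijection.

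The remaining layers, at least $n/2$ of them, form $K$ disjoint chains leading to $z$. The first chain is free, and states on the other chains cost $1$. All other state costs are zero. Every state after the tree has feature value $1$.

For any choice of bijections, some label $i$ leads to the free chain. The Bellman error at a leaf is at most $R\le n/100$ in absolute value. So Lemma 7 gives
$$J(P_{w_i})+B(w_i)\le(\ell\log2+0.02n)+(3\ell+R+0.02n)\le0.09n.$$
A planner satisfying (3) with additive term $n/10$ therefore has cost below $n/4$. Its output must be a feasible trajectory, and it must use the free chain with probability greater than $1/2$.

Make the planner query its own output, which adds at most $n$ queries. Let $M$ be its expected number of queries on the random instance. One of the $L$ layers receives at most $M/L$ queries in expectation. Condition on the planner's randomness and on the bijections of all other layers.

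Success requires querying the unique state in this layer that leads to the free chain. By symmetry, the first $\lfloor K/4\rfloor$ distinct queries in the layer find it with probability at most $1/4$. Markov's inequality gives
$$\frac12<\frac14+\frac{4M}{LK}.$$
Thus the original planner makes at least $LK/16-n\ge nK/160$ queries in expectation. ∎

## C. Algorithms and Proofs of Section 3

Throughout this appendix the assumptions of Theorem 2 hold. We begin with the hard instances. Put $\eta=1/(C_0\Lambda n^3)$, where $C_0$ is a large universal constant.

**Lemma 8.** *Let $k,j\ge1$ and $m=kj$. If $2k+1\le d$ and $2^{-m}\eta^{2j-1}\ge10g$, then $N\ge2^m/16-1$. This holds with at most two successors per state and with additive term $n/10$.*

*Proof.* For $b\in\{0,1\}^{k\times j}$, put
$$u_i=\sum_{l=1}^jb_{il}\eta^{l-1},\qquad w_b=(1,u_1,u_1^2,\dots,u_k,u_k^2,0,\dots,0).$$
Let $\mathcal W$ be the convex hull of these points, and let $\alpha=\eta^{2j-2}/10$.

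*The instance.* Start with a binary tree of depth $m$, with uniform passive dynamics and zero state costs. Its branchings guess the bits $b_{il}$ in lexicographic order. The root has feature value $\alpha2^{-m}$.

Suppose that branching $t$ guesses $b_{il}$, and that the earlier guesses are $\widehat b$. Put
$$y=\eta^{1-l}\Big(u_i-\sum_{l'<l}\widehat b_{il'}\eta^{l'-1}\Big).$$
The children $1$ and $0$ have feature functions
$$\alpha2^{t-m}(y^2+\eta)\qquad\text{and}\qquad\alpha2^{t-m}((1-y)^2+\eta).$$
These are linear in $w_b$. Since $|y|$ and $|1-y|$ are at most $3\eta^{1-j}$, their values lie in $[\alpha2^{-m}\eta,1]\subset[g,1]$.

Each leaf leads to $z$ through its own chain of $n'=n-m-1\ge n/2$ states. Put $q_0=\log(1/\alpha)/n'\le1/2$. State $r$ of every chain has the constant feature value $\alpha e^{(r-1)q_0}$. In instance $b$, states on the chain below leaf $b$ cost $q_0$, and states on the other chains cost $q_0+1/2$.

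*The competitor.* Run $P_{w_b}$. If all earlier guesses are right, then $y\in[b_{il},b_{il}+2\eta]$. The correct child has feature value $\alpha2^{t-m}(1+O(\eta))$, and the other has $\alpha2^{t-m}O(\eta)$.

So each branching on the correct path has error probability $O(\eta)$ and Bellman error $O(\eta)$. The Bellman error is $O(\eta)$ at the correct leaf and zero on its chain. At every state it is at most $R+1$ in absolute value. Consequently $B(w_b)=O(\eta n^3)$, and for large $C_0$,
$$J(P_{w_b})+\Lambda B(w_b)\le\log(1/\alpha)+m\log2+2\le\log(1/\alpha)+R+2.$$

*The planner.* A planner that misses leaf $b$ with probability at least $1/2$ pays at least $\log(1/\alpha)+n/8$. This exceeds the bound above by more than $n/10$.

Let $b$ be uniform, and let $M$ be the expected number of queries. Until the planner queries the cheap chain, its answers do not depend on $b$. So its success probability is at most $\frac14+2^{-m}+4M2^{-m}$, where the last term bounds the probability of making more than $2^m/4$ queries. This must exceed $1/2$, which proves the lemma. ∎

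Both planners below end with steps 2 and 3 of Figure 1. Hence $J(\pi)\le n+3$, and (3) is automatic for competitors with $B(w)>2n/\Lambda$. By (5), it suffices to prove
$$J(\pi)\le-\log Z+1\quad\text{whenever }B(w)\le2n/\Lambda,\qquad\text{where }Z=f_{x_1}(w). \tag{10}$$

For a compact set $V$ spanning an $r$-dimensional space, a *spanner* is a tuple $v_1,\dots,v_r\in V$ maximizing $|\det|$. Write $\Delta(V)$ for that maximum. By Cramer's rule, every element of $V$ is a combination of the $v_i$ with coefficients in $[-1,1]$. Thus, for linear $f$ that is positive on $V$,
$$f(v)\le f(v_1+\dots+v_r)\qquad(v\in V). \tag{11}$$

**Lemma 9.** $N\le Cdn^4/(\Lambda g)$.

*Proof.* The planner maintains a measure $\xi_t$ on prefixes of length $t$, starting with the unit mass at $x_1$. Let $M=\lceil Cdn^3/(\Lambda g)\rceil$. For $t=1,\dots,n$, it does the following.

1. Query the last states of the prefixes in $\xi_t$. Extend each prefix in all possible ways, multiplying weights by $P_0(x,x')e^{-q(x)}$. Call the result $\xi'_{t+1}$.
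2. Take a spanner $v_1,\dots,v_r$ of $\{w/\xi'_{t+1}[f(w)]:w\in\mathcal W\}$, and put $u(y)=\frac1r\sum_if_y(v_i)$.
3. Draw $y_1,\dots,y_M$ independently from the probability measure $u\,\xi'_{t+1}$. Set $\xi_{t+1}=\frac1M\sum_i\mathbf 1_{y_i}/u(y_i)$.

By induction, $\mathbb E\xi'_t=\mathbb E\xi_t=\gamma$ on prefixes of length $t$. We apply Lemma 4 to $\xi=\xi_{n+1}$, using at most $n(M+1)$ queries in all.

Fix $w$ as in (10). Call $x_{1:t}$ *good* if $\sum_{s<t}|\delta_w(x_s)|\le0.1$. A trajectory of $P_w$ is bad with probability at most $10B(w)\le0.1$.

*The mass of a layer.* By (4), a good prefix satisfies $\gamma(y)f_y(w)\le2ZP_w(y)$. Every bad prefix has a longest good prefix $y'$, all of whose extensions are bad. These $y'$ define disjoint events of total $P_w$-probability at most $10B(w)$.

The extensions of $y'$ to any fixed length have total $\gamma$-mass at most $\gamma(y')\le2ZP_w(y')/g$. Since $f_y(w)\le1$,
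$$\mathbb E\,\xi'_t[f(w)]\le2Z\big(1+10B(w)/g\big)\le\frac{CnZ}{\Lambda g}. \tag{12}$$

*A martingale.* Let $h(y)=\sum_T\gamma(T)/\gamma(y)$, summed over good trajectories $T$ extending $y$. Then $Y_t=\xi_t[h]$ is a martingale and $Y_{n+1}\le|\xi|$. By (4),
$$h(y)\le2f_y(w),\qquad Y_1\ge0.9e^{-0.1}Z\ge0.8Z.$$
By (11), $f_y(w)\le d\,\xi'_{t+1}[f(w)]\,u(y)$. Hence
$$\mathrm{Var}(Y_{t+1}\mid\text{past})\le\frac1M\,\xi'_{t+1}[h^2/u]\le\frac{2d}M\,\xi'_{t+1}[f(w)]\,Y_t.$$

Stop the martingale when $|Y_t-Y_1|>Y_1/10$. Before stopping, $Y_t\le1.1Y_1$. By (12) and Chebyshev's inequality, the probability of stopping is at most $O(dn^2/(M\Lambda g))\le1/(10(n+3))$.

If it does not stop, then $|\xi|\ge0.72Z$. As $-\log Z\ge0$, Lemma 4 gives $J(\pi)\le-\log Z+0.33+0.11+0.1$. This proves (10). ∎

**Lemma 10.** $N\le d^{Cd\theta}n\log n$.

*Proof.* We construct a law $\mu$ for Lemma 5. Work in the linear span of $\mathcal W$, of dimension $r\le d$. Put $\beta=200n/\Lambda$ and $\zeta=\beta g^2/(10n)$.

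Let $U_0=\{w/f_{x_1}(w):w\in\mathcal W\}$, let $b_1,\dots,b_r$ be a spanner of $U_0$, and set
$$U=U_0+\zeta\,\mathrm{conv}\{\pm b_1,\dots,\pm b_r\}.$$
On $U_0$ every $f_x$ lies in $[g,1/g]$. The perturbation therefore changes each $f_x$ by a relative amount at most $\beta/(10n)$. Define
$$\tilde f_x=e^{-q(x)}\sum_{x'}P_0(x,x')f_{x'},\qquad e_x(v)=\Big|1-\frac{\tilde f_x(v)}{f_x(v)}\Big|.$$

*The sampler.* On reaching $x_t$, query it and form
$$V_t=\Big\{v\in U:\sum_{s\le t}e_{x_s}(v)\le3\beta\Big\}.$$
If $V_t$ does not span the space, finish the trajectory with $P_0$.

Otherwise proceed in phases, the first of which begins at time $1$. A phase beginning at time $t_0$ sets $\bar v$ to the sum of a spanner of $V_{t_0}$. The next phase begins at the first $t$ for which $\sum_{t_0<s\le t}e_{x_s}(\bar v)>1/2$. Let $\bar v_t$ be the vector in use after any update at time $t$, and draw $x_{t+1}$ from $P_{\bar v_t}$.

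This defines a law $\mu$ with the same support as $P_0$. Drawing $T$ and computing $\mu(T)$ takes $n$ queries.

Fix $w$ as in (10). With $P_w$-probability at least $0.99$, the trajectory satisfies $\sum_t|\delta_w(x_t)|\le\beta$. Fix such a trajectory $T$. Since $e_x(w)=|1-e^{-\delta_w(x)}|$, we have $\sum_te_{x_t}(w)\le2\beta$. The perturbation adds at most $\beta$ to this sum. So every $V_t$ contains $w/Z+\zeta\,\mathrm{conv}\{\pm b_i\}$.

By multilinearity, $\Delta(V)=\Delta(\mathrm{conv}(V\cup-V))$. It follows that
$$\zeta^r\Delta(U_0)\le\Delta(V_t)\le2^r\Delta(U_0). \tag{13}$$

*The number of phases.* Let consecutive phases begin at $t_0$ and $t$, and let $\bar v$ belong to the first. Choose signs so that the linear functional
$$\lambda(v)=\sum_{t_0<s\le t}\pm\frac{f_{x_s}(v)-\tilde f_{x_s}(v)}{f_{x_s}(\bar v)}$$
satisfies $\lambda(\bar v)>1/2$. Some element $v_*$ of the spanner of $V_{t_0}$ then has $\lambda(v_*)>1/(2d)$. By (11), $|\lambda|\le3\beta$ on $V_t$.

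For $u_1,\dots,u_r\in V_t$, apply $\lambda$ to Cramer's identity
$$\det(u_1,\dots,u_r)\,v_*=\sum_i\det(u_1,\dots,u_{i-1},v_*,u_{i+1},\dots,u_r)\,u_i.$$
This gives
$$\Delta(V_t)\le6d^2\beta\,\Delta(V_{t_0})\le\Lambda^{-1/2}\Delta(V_{t_0}).$$
Since $2/\zeta\le g^{-3}$, inequality (13) limits the number of phases to $\kappa\le1+6d\theta\le7d\theta$.

*Domination.* We have
$$\frac{\mu(T)}{\gamma(T)}=\frac{f_z(\bar v_n)}{\tilde f_{x_1}(\bar v_1)}\prod_{t=2}^n\frac{f_{x_t}(\bar v_{t-1})}{\tilde f_{x_t}(\bar v_t)}.$$
At a time without an update, the factor is at least $\exp(-e_{x_t}(\bar v_t))$. These factors multiply to at least $e^{-1/2}$ in each phase.

At an update, each new spanner element $v$ satisfies $\tilde f_{x_t}(v)\le2f_{x_t}(v)\le2f_{x_t}(\bar v_{t-1})$, by the definition of $V_t$ and (11). So the factor is at least $1/(2d)$. Likewise $\tilde f_{x_1}(\bar v_1)\le2d$, and (11) gives $f_z(\bar v_n)\ge1/Z$. Altogether,
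$$\mu(T)\ge\frac{\gamma(T)}{Z(4d)^\kappa}.$$

Let $\nu$ be $P_w$ conditioned on $\sum_t|\delta_w(x_t)|\le\beta$. By (4), $\nu\le e^\beta\gamma/(0.99Z)$. Hence $J(\nu)\le-\log Z+1/2$ and $\nu\le2(4d)^{7d\theta}\mu$. Lemma 5 gives (10) with the stated number of queries. ∎

*Proof of Theorem 2.* Lemmas 9 and 10 give the upper bound. For the lower bounds, put
$$\Gamma=\log\frac\eta{10g}=\log\frac1{10C_0n^3\Lambda g}.$$
If $\Gamma<2$, both lower bounds are trivial for small $c$. Assume $\Gamma\ge2$.

If $d\ge3R$, apply Lemma 8 with $j=1$ and $k=\lfloor\Gamma/\log2\rfloor$. This gives (7).

For general $d$, take
$$k=\min\Big\{\Big\lfloor\frac{d-1}2\Big\rfloor,\Big\lfloor\frac\Gamma2\Big\rfloor\Big\},\qquad j=1+\Big\lfloor\frac\Gamma{2k+8\log\Lambda}\Big\rfloor.$$
Then $kj+4(j-1)\log\Lambda\le\Gamma$. Since $1/\eta\le\Lambda^2$, Lemma 8 applies. There are three cases.

- If $k=\lfloor\Gamma/2\rfloor$, then $kj\ge\Gamma/4$.
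- If $k\ge\log\Lambda$, then $kj\ge\Gamma/10$.
- Otherwise $k\ge d/4$ and $j\ge\max\{1,\Gamma/(10\log\Lambda)\}$. Since $\theta\le3+\Gamma/\log\Lambda\le13j$, we get $kj\ge d\theta/52$.

In every case $kj\ge\min\{\Gamma,d\theta\}/52$, which gives the lower bound in (6). ∎
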